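# The Cost of Limiting Deliveries in the ELS Model for Perishable Inventory with Backlogging

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the Economic Lot-sizing (ELS) problem with perishable inventory, backlogging and economies of scale costs. Older stock is assumed to deteriorate at least as fast as newer stock, and older stock and backorders to have marginal costs at least as high as newer ones. Let $\rho_k$ be the worst case ratio to the optimal cost when each demand may be served by at most $k$ production periods. Earlier work treats $k=1$, where the ratio is $\frac{4\sqrt2+5}{7}$. We prove that $\rho_2=\frac{1+\sqrt2}{2}$. Three periods per demand suffice for optimality if the backlogging costs are concave. For general economies of scale backlogging costs no fixed number suffices, and we prove that $\rho_k=1+(\kappa+o(1))/k$ for an explicit constant $\kappa\approx0.0522$.

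**Keywords** Economic lot-sizing; Perishable inventory; Backlogging; Split deliveries; Worst case ratio.

## 1 Introduction

In the ELS model of Wagner and Whitin [1], some optimal solution serves every demand from a single production period. This can fail for economies of scale functions, which are nondecreasing and have nonincreasing average cost but need not be concave. Chan et al. [2] show that the best zero-inventory-ordering policy then costs at most $4/3$ times the optimum. Hsu [3, 4] studies perishable stock with age-dependent costs. For perishable stock with economies of scale, Chu et al. [5] prove that serving each demand from one period costs at most $\frac{4\sqrt2+5}{7}$ times the optimum. Bai et al. [6] obtain the same tight bound with backlogging. Their analysis starts from the property that some optimal solution serves each demand from at most three periods.

These results compare one delivery per demand with unrestricted splitting. A ban on splitting is also studied in two-level lot-sizing, where it is motivated by traceability [7]. Intermediate limits are familiar in capacitated network flows [8], but we know of no worst case analysis of them for the model of [5, 6].

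In this paper we ask for the worst case ratio $\rho_k$ when each demand accepts at most $k$ deliveries. We show that $\rho_2=\frac{1+\sqrt2}{2}$, with or without backlogging. The three-period property suggests that $\rho_3=1$. This is true for concave backlogging costs, but false for general economies of scale backlogging costs. For the latter we prove

$$\lim_{k\to\infty}k(\rho_k-1)=\kappa:=\max_{0<\gamma<1}\ \frac12\int_\gamma^1\frac{dz}{\big(1+\sqrt{(1+1/\gamma)z}\,\big)^2}\approx0.0522 .$$

All upper bounds are under Assumptions 1 and 2 below. For general backlogging costs we do not determine the individual values $\rho_k$ with $k\ge3$.

## 2 The model and its optimality properties

### 2.1 Notations and the model

There are $n$ periods, and we use the following notation.

- $d_t\ge0$ is the demand of period $t$.
- $\theta_{il}\in[0,1]$ is the fraction of the stock from period $i$ that is lost in period $l\ge i$.
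- $A^i_{lt}=\prod_{s=l}^{t-1}(1-\theta_{is})^{-1}$, for $i\le l\le t$.
- $a_{it}=A^i_{it}$ if $i<t$, and $a_{it}=1$ if $i\ge t$.
- $M_{it}$ is the part of $d_t$ supplied by period $i$. It is called a *delivery* if it is positive.

A solution is a matrix $M\ge0$ with $\sum_iM_{it}=d_t$, and with $M_{it}=0$ whenever $a_{it}=\infty$. Its production quantities, inventories and backlogs are

$$Q_i=\sum_ta_{it}M_{it},\qquad I_{il}=\sum_{t>l}A^i_{lt}M_{it},\qquad Z_{tl}=\sum_{i>l}M_{it}.$$

The problem of [6] is

$$(BP)\qquad\min\ V(M)=\sum_iC_i(Q_i)+\sum_{i\le l}H_{il}(I_{il})+\sum_{t\le l}B_{tl}(Z_{tl}).$$

Each cost function $f$ is an *economies of scale function*: $f(0)=0$, $f$ is nondecreasing, and $f(x)/x$ is nonincreasing on $(0,\infty)$.

**Assumption 1.** $\theta_{il}\ge\theta_{jl}$ for $i<j\le l$.

**Assumption 2.** For $i<j\le l$ and $x,y,\Delta\ge0$, we have $H_{il}(y+\Delta)-H_{il}(y)\ge H_{jl}(x+\Delta)-H_{jl}(x)$. The same holds with $B$ in place of $H$.

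As printed in [6], Assumption 2 also includes $i=j$. That case forces $H$ and $B$ to be linear, although [6] takes them to be general economies of scale functions. We require only $i<j$, so that such functions are admitted. Property 3 and Theorem 1 give the complete answer under the linear reading as well.

Let $V^*$ be the optimal cost, and let $V_k$ be the least cost with at most $k$ deliveries per demand. Both minima exist, because $V$ is lower semicontinuous and the feasible sets are compact. Define $\rho_k$ as the least number such that $V_k\le\rho_kV^*$ for every instance satisfying Assumptions 1 and 2.

For $x>0$ put

$$\varphi(X,x)=\max\{X,x\}\ \text{ if }X>0,\qquad\varphi(X,x)=0\ \text{ if }X\le0 .$$

Thus $\varphi(\cdot,x)$ is a linear tariff with a minimum charge, and it is an economies of scale function. As in [2, 5], we bound costs by average costs. Every economies of scale function satisfies

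$$f(X)\le\frac{f(x)}{x}\,\varphi(X,x)\qquad(X\ge0).\tag{1}$$

### 2.2 Properties of optimal solutions

Let $M^*$ be the optimal solution for which $(M_{11},\dots,M_{1n},M_{21},\dots,M_{nn})$ is lexicographically largest. The first property is the FIFO property of [5, 6]. We include a proof for our form of the assumptions.

**Property 1.** *There are no $i<j$ and $s<t$ with $M^*_{it}>0$ and $M^*_{js}>0$.*

**Proof.** Suppose there are. For small $\xi>0$ put $e_s=\xi/a_{js}$ and $e_t=\xi/a_{jt}$. Since $a_{js}\le a_{jt}\le a_{it}<\infty$, we have $e_s\ge e_t>0$. Move $e_s$ units of $d_s$ from period $j$ to period $i$, and $e_t$ units of $d_t$ from $i$ to $j$.

The quantity $Q_j$ is unchanged. The quantity $Q_i$ changes by $\xi(a_{is}/a_{js}-a_{it}/a_{jt})$, which is nonpositive by Assumption 1. For $l<s$, the changes in $I_{il}$ and $I_{jl}$ are positive multiples of the changes in $Q_i$ and $Q_j$. Hence only two kinds of increase occur.

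- For $\max\{j,s\}\le l<t$, the inventory $I_{jl}$ rises by $A^j_{lt}e_t$, while $I_{il}$ falls by $A^i_{lt}e_t\ge A^j_{lt}e_t$.
- For $\max\{i,t\}\le l<j$, the backlog $Z_{tl}$ rises by $e_t$, while $Z_{sl}$ falls by $e_s\ge e_t$.

By Assumption 2 the cost does not increase. The new solution is lexicographically larger, a contradiction. □

Fix a positive demand $d_t$. Let $i_0<\dots<i_m$ be the periods that serve it in $M^*$. We call $x_v=M^*_{i_vt}$ the size of *lot* $v$, and put $z_v=x_{v+1}+\dots+x_m$. Lots $1,\dots,m-1$ are *interior*. By Property 1, the period of an interior lot serves no other demand.

A *rounding* of $x=(x_0,\dots,x_m)$ is a random vector $X\ge0$ with the same sum as $x$. Write $Z_v=X_{v+1}+\dots+X_m$. We call the rounding *$\varepsilon$-good* if

$$\mathbb E(X_0-x_0)^+\le\varepsilon x_0,\qquad\mathbb E(X_m-x_m)^+\le\varepsilon x_m,\tag{2}$$

$$\sum_{u=1}^v\mathbb E\varphi(X_u,x_u)\le(1+\varepsilon)\sum_{u=1}^vx_u\qquad(0<v<m),\tag{3}$$

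$$\mathbb E\varphi(Z_v,z_v)\le(1+\varepsilon)z_v\qquad(0\le v<m).\tag{4}$$

**Property 2.** *Suppose that every positive vector $x$ with more than $k$ entries has an $\varepsilon$-good rounding with at most $k$ positive entries in every outcome. Then $\rho_k\le1+\varepsilon$.*

**Proof.** For $M^*_{it}>0$ define the average cost

$$c_{it}=a_{it}\frac{C_i(Q_i^*)}{Q_i^*}+\sum_{l=i}^{t-1}A^i_{lt}\frac{H_{il}(I^*_{il})}{I^*_{il}} .$$

Let $M$ be a solution whose support lies in that of $M^*$. By (1), the production and holding cost of period $i$ is at most $\sum_tc_{it}\max\{M_{it},M^*_{it}\}$. For the period of an interior lot, this cost vanishes if the lot is not used.

For a fixed demand $d_t$ put $X_v=M_{i_vt}$ and $c_v=c_{i_vt}$. Let $b_v$ be the sum of $B_{tl}(z_v)/z_v$ over all $l\ge t$ with $i_v\le l<i_{v+1}$. Define

$$F_t(X)=c_0\max\{X_0,x_0\}+\sum_{v=1}^{m-1}c_v\varphi(X_v,x_v)+c_m\max\{X_m,x_m\}+\sum_{v=0}^{m-1}b_v\varphi(Z_v,z_v),$$

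keeping only the first term if $m=0$. Then

$$V(M)\le K+\sum_tF_t(X),\qquad\text{with equality for }M=M^*.\tag{5}$$

Here the constant $K\ge0$ is the backlogging cost that the demands incur before their lots $0$.

We have $c_1>\dots>c_{m-1}$. Indeed, if $c_u\le c_v$ with $0<u<v<m$, then moving lot $v$ into lot $u$ does not increase $F_t$. By (5) this gives a lexicographically larger optimal solution.

Now round every demand that has more than $k$ lots. Summation by parts turns (3) into

$$\sum_{v=1}^{m-1}c_v\mathbb E\varphi(X_v,x_v)\le(1+\varepsilon)\sum_{v=1}^{m-1}c_vx_v .$$

Together with (2) and (4), this gives $\mathbb EF_t(X)\le(1+\varepsilon)F_t(x)$. By (5), some outcome costs at most $(1+\varepsilon)V^*$. □

**Property 3.** *If all $B_{tl}$ are concave, then $V_3=V^*$. Without concavity, for every $n\ge2$ there is an $n$-period instance whose unique optimal solution makes $n$ deliveries to one demand. In particular, $\rho_k>1$ for all $k$.*

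**Proof.** For each demand with interior lots, merge them into one interior lot, chosen with probability proportional to its size. By (1), the expected production and holding cost does not increase. Each $Z_{tl}$ keeps its mean, so Jensen's inequality gives the first statement.

For the second statement take $\theta\equiv1$, $H\equiv0$, $d_1=n$, $d_n=1$, and no other demand. With $c=1+n(n-1)/2$, let

$$C_i(x)=(c+n-i)x\ \ (i<n),\qquad C_n(x)=c\,\varphi(x,2),\qquad B_{1l}(Z)=2\varphi(Z,n-l)\ \ (l<n).$$

All other backlogging costs are zero. Both assumptions hold, and $d_n$ must be produced in period $n$.

Consider the solution that delivers one unit of $d_1$ in each period. The cost of an arbitrary solution exceeds its cost by

$$c(1-Z_{1,n-1})^++\sum_{l<n}e_l,\qquad e_l=\begin{cases}|Z_{1l}-(n-l)|,&Z_{1l}>0,\\-(n-l),&Z_{1l}=0.\end{cases}$$

If $Z_{1,n-1}=0$, this excess is at least $c-n(n-1)/2=1$. Otherwise it is positive unless $Z_{1l}=n-l$ for all $l$. □

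## 3 Worst case analysis

### 3.1 One and two deliveries

The value of $\rho_1$ below is due to [5, 6]. We give a short proof because the argument in [6] uses three lots per demand, and so by Property 3 it does not cover nonconcave backlogging costs.

**Theorem 1.** *Under Assumptions 1 and 2,*

$$\rho_1=\frac{4\sqrt2+5}{7},\qquad\rho_2=\frac{1+\sqrt2}{2}.$$

*Both bounds remain tight when holding and backlogging costs are linear, and when backlogging is forbidden.*

**Proof.** Write $\rho=1+\varepsilon$ for the claimed ratio. Scale $x$ to have sum 1, and put $\alpha=x_0$, $\gamma=x_m$ and $\beta=1-\alpha-\gamma$. If $\beta>0$, let $U$ be a random interior lot with $\Pr(U=v)=x_v/\beta$. For $0\le v<m$ we have $z_v=\gamma+s\beta$, where $s=\Pr(U>v)$. If $\beta=0$, take $s=0$.

*Upper bound for $k=1$.* Deliver everything from lot $0$, $U$ or $m$, with probabilities satisfying

$$\pi_0\le\frac{\varepsilon\alpha}{1-\alpha},\qquad\pi_U\le\rho\beta,\qquad\pi_m\le\frac{\varepsilon\gamma}{1-\gamma}.$$

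By convexity, the three bounds sum to at least $2\varepsilon\frac{1-\beta}{1+\beta}+\rho\beta$. This is at least 1 if and only if $\rho\beta^2-\varepsilon\beta+2\varepsilon-1\ge0$. The discriminant is $4-4\varepsilon-7\varepsilon^2=0$, so such probabilities exist.

Conditions (2) and (3) are immediate. Also $\pi_m=\pi_m\gamma+\pi_m(1-\gamma)\le\rho\gamma$. Hence $\mathbb E\varphi(Z_v,z_v)=\pi_m+s\pi_U\le\rho z_v$, which is (4).

*Upper bound for $k=2$.* Now $\beta>0$ and $4\varepsilon\rho=1$. With probabilities $\pi_1,\dots,\pi_4$, let $(X_0,X_U,X_m)$ equal

$$(\alpha+\beta,0,\gamma),\qquad(\alpha,0,\beta+\gamma),\qquad(0,\alpha+\beta,\gamma),\qquad(\alpha,\beta+\gamma,0).$$

Conditions (2) and (3) hold if

$$\pi_1\le\varepsilon\alpha/\beta,\qquad\pi_2\le\varepsilon\gamma/\beta,\qquad\pi_3(\alpha+\beta)+\pi_4(\beta+\gamma)\le\rho\beta.\tag{6}$$

Direct calculation gives

$$\mathbb E\varphi(Z_v,z_v)-z_v=\pi_2(1-s)\beta+\pi_3s(\alpha+\beta-s\beta)-\pi_4(1-s)\gamma .$$

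Since $z_v=(1-s)\gamma+s(\beta+\gamma)$, condition (4) follows from (6) and

$$\pi_3s(\alpha+\beta-s\beta)\le\pi_4(1-s)\gamma+\varepsilon s(\beta+\gamma)\qquad(0<s\le1).\tag{7}$$

Put $S=\varepsilon(\alpha+\gamma)/\beta$ and $\lambda=\gamma/\beta$. Because $4\varepsilon\rho=1$,

$$S+\frac{2\rho\beta}{1+\beta}-1=\frac{\rho\beta^2-\beta+\varepsilon}{\beta(1+\beta)}\ge0.\tag{8}$$

*Case 1: $S+\rho\beta/(\beta+\gamma)\ge1$.* Scale the vector $\big(\varepsilon\alpha/\beta,\ \varepsilon\gamma/\beta,\ 0,\ \rho\beta/(\beta+\gamma)\big)$ down to a probability vector. Then (6) and (7) hold.

By (8), this case includes $\gamma\le\alpha$. It also includes $\lambda\le1/4$. Indeed $S\ge\varepsilon\lambda$, and $\varepsilon\lambda+\rho/(1+\lambda)\ge1$ is equivalent to $\varepsilon(1+\lambda+\lambda^2)\ge\lambda$. This holds for $\lambda\le1/4$ since $\varepsilon>1/5$.

*Case 2: $S+\rho\beta/(\beta+\gamma)<1$.* Then $\alpha<\gamma$ and $\lambda>1/4$. Take

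$$\pi_1=\frac{\varepsilon\alpha}\beta,\qquad\pi_2=\frac{\varepsilon\gamma}\beta,\qquad\pi_4=\frac{\rho\beta}{2(\beta+\gamma)},\qquad\pi_3=1-S-\pi_4>0 .$$

From (8) and $\frac1{\alpha+\beta}+\frac1{\beta+\gamma}\ge\frac4{1+\beta}$ we get $\pi_3\le\frac{\rho\beta}{2(\alpha+\beta)}$. Thus (6) holds. Since $\alpha<\gamma$, the left side of (7) is at most $\frac{\rho\beta}2s\big(1-\frac s{1+\lambda}\big)$. So (7) follows from

$$1+2\lambda-s-\frac\lambda s\le\frac{2\varepsilon}\rho(1+\lambda)^2 .$$

Here $s+\lambda/s\ge2\sqrt\lambda$ and $2\varepsilon/\rho=6-4\sqrt2>1/3$. With $r=\sqrt\lambda>1/2$, it remains to check that

$$(1+\lambda)^2-3(1+2\lambda-2\sqrt\lambda)=r^4-4r^2+6r-2\ge0 .$$

This polynomial is increasing for $r\ge0$ and equals $1/16$ at $r=1/2$. Property 2 now gives both upper bounds.

*Tightness.* Take four periods with demands $(\nu,0,1,\nu)$, where $0<\nu<1$. Let $\theta_{13}=\theta_{23}=1$, let all other loss rates vanish, and let $H\equiv0$. For $\alpha\in(0,\frac12)$ and $c\in(0,1)$ put

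$$C_1(x)=C_3(x)=\varphi(x,\alpha),\qquad C_2(x)=cx,\qquad C_4(x)=B_{tl}(x)=2x/\nu .$$

Splitting $d_3$ as $(\alpha,1-2\alpha,\alpha)$ over the first three periods gives a solution without backlog. Hence $V^*\le2\alpha+c(1-2\alpha)+2\nu$.

A solution of cost less than 2 must produce in periods 1 and 3. It therefore costs at least

$$\max\{M_{13},\alpha\}+cM_{23}+\max\{M_{33},\alpha\}+2M_{43}.\tag{9}$$

For $k=1$ take $\alpha=\sqrt2-1$ and $c=1-\alpha$. Then $V_1\ge1+\alpha=\sqrt2$ and $V^*\le8-5\sqrt2+2\nu$.

For $k=2$ take $\alpha=1-1/\sqrt2$ and $c=2-\sqrt2$. If $M_{23}=0$, then (9) is at least 1. Otherwise $M_{13}=0$ or $M_{33}=0$, and (9) is at least $2\alpha+c(1-\alpha)=1$. So $V_2\ge1$, while $V^*\le2\sqrt2-2+2\nu$.

Letting $\nu\to0$ completes the proof. □

For concave backlogging costs, the exact ratios are therefore $\frac{4\sqrt2+5}7$, $\frac{1+\sqrt2}2$ and $1$, for $k=1$, $k=2$ and $k\ge3$ respectively.

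### 3.2 A rounding algorithm for many deliveries

For $0<\gamma<1$ put

$$y_\gamma(z)=\sqrt{(1+1/\gamma)z},\qquad\kappa(\gamma)=\frac12\int_\gamma^1\frac{dz}{(1+y_\gamma(z))^2}=\frac\gamma{1+\gamma}\left[\ln(1+y)+\frac1{1+y}\right]_{y=\sqrt{1+\gamma}}^{y=\sqrt{1+1/\gamma}} .$$

The function $\kappa(\gamma)$ is continuous and tends to 0 at both ends of $(0,1)$, so it attains its maximum $\kappa$. Numerically, $\kappa\approx0.0522$, attained at $\gamma\approx0.235$.

Let $m\ge2$. We keep $X_0=x_0$, rescale so that $z_0=1$, and put $\gamma=x_m$. We choose $X_1,\dots,X_{m-1}$ in order and track

$$Z_v=1-X_1-\dots-X_v,\qquad Y_v=Z_v-z_v=Y_{v-1}+x_v-X_v,\qquad Y_0=0.$$

During the construction $Z_v$ may become negative. At the end we replace $X_v$ by $\min\{X_v,Z_{v-1}^+\}$ and set $X_m=Z_{m-1}^+$. This adds no interior delivery and increases none of the values $\varphi(X_v,x_v)$ and $\varphi(Z_v,z_v)$. The result is therefore $\varepsilon$-good provided that, for $0<v<m$,

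- **(a)** $X_v=0$ or $X_v\ge x_v$;
- **(b)** $\mathbb EY_v\ge L_0(z_v)$, where $L_0(z)=-\varepsilon(1-z)$;
- **(c)** $\mathbb E\varphi(Z_v,z_v)\le(1+\varepsilon)z_v$;
- **(d)** $\mathbb EY_{m-1}^+\le\varepsilon\gamma$.

Indeed, (a) gives $\varphi(X_v,x_v)=X_v$, and then (b) is (3).

In the worst case, reducing a backlog saves nothing unless the backlog is cleared altogether. The algorithm therefore clears the whole backlog early with a small probability $q$. The expected saving pays for wider oscillations of $Y$ in the other outcomes, and wider oscillations need fewer deliveries.

**Parameters.** Let $\varepsilon=\delta^8$, where $\delta>0$ is smaller than a suitable absolute constant. All constants in $O(\cdot)$ are absolute. Put

$$\bar\gamma=\max\{\gamma,\delta^2\},\quad q=\frac{(1-2\delta)\varepsilon}{\bar\gamma},\quad a=1+\frac q\varepsilon,\quad\Lambda=3\delta^6,\quad R=\lceil100\delta^{-4}\rceil,$$

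$$\mu(z)=\varepsilon(az-1+\delta),\qquad h(z)=2\varepsilon(1-3\delta)\big(1+y_{\bar\gamma}(z)\big)^2 .$$

Then $q\le\delta^6$, and $|\mu|\le a\varepsilon\le2\delta^6$ on $[0,1]$. On $[\bar\gamma,1]$ the function $h$ is increasing and $\varepsilon\le h\le\Lambda$.

We use two rules for a stretch of consecutive lots.

**Band rule $(L,\sigma)$.** Here $L$ is affine with slope in $[0,1]$, and the stretch starts with $Y=L(z)$. Put $X_v=0$ if $Y_{v-1}+x_v\le L(z_v)+\sigma$. Otherwise choose $X_v$ so that $Y_v=L(z_v)$.

The rule maintains $L(z_v)\le Y_v\le L(z_v)+\sigma$ and satisfies (a). Lot $v$ adds at most $2x_v$ to $Y-L(z)$, and a delivery occurs only when more than $\sigma$ has accumulated. So the rule makes at most $\sum_v\min\{1,2x_v/\sigma\}$ deliveries.

**Rotation rule $(\eta)$.** This is a form of systematic sampling [9]. Put $W_v=Y_v-\mu(z_v)$ and $x_v'=(1+a\varepsilon)x_v$, so that $W_v=W_{v-1}+x_v'-X_v$. Let $X_v=0$ if $W_{v-1}+x_v'\le\eta/2$, and let $X_v=\max\{\eta,x_v'\}$ otherwise.

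On $(-\eta/2,\eta/2]$, the map $W_{v-1}\mapsto W_v$ is a rotation modulo $\eta$ if $x'_v<\eta$, and the identity otherwise. Hence it preserves the uniform distribution. The rule satisfies (a). Started in this interval, it makes at most $1+\sum_v\min\{1,x_v'/\eta\}$ deliveries.

**Cells.** An interior lot is a *tail* lot if $z_v<\bar\gamma$. Any other interior lot is *large* if $x_v>\Lambda$, and *small* otherwise. Scan the small lots in order, and close a *cell* whenever the accumulated size reaches $5\Lambda$. Each cell has size in $[5\Lambda,6\Lambda)$, and less than $5\Lambda$ is left over. The *span* of a cell consists of all lots from its first lot to its last, including the large lots in between.

**Rounding algorithm**

*Step 0.* Choose $\omega$ uniformly from $\{1,\dots,R\}$. The cells whose numbers are congruent to $\omega$ modulo $R$ are *active*, and so are their spans. The lots between two consecutive active spans form a *block*. The *width* of a block is $h(z_e)$, where $e$ is its last lot.

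*Step 1.* Apply the band rule $(L_0,\varepsilon/2)$ before the first active span. If no cell is active, apply it to all interior lots and stop.

*Step 2.* In each active span, put $X_v=x_v$ for large lots and $X_v=0$ for all small lots but the last. At the last lot choose $X_v$ so that $Y_v=\mu(z_v)+W$. If a block of width $\eta$ follows, $W$ is an independent uniform variable on $(-\eta/2,\eta/2]$. For the last active span, $W=0$.

*Step 3.* In each block, apply the rotation rule with the width of that block.

*Step 4.* After the last active span, apply the band rule $(\mu,\delta\varepsilon)$.

*Step 5.* Let $v^*$ be the last lot of the first active span. Independently, with probability $q$, overwrite the result by putting $X_{v^*}=Z_{v^*-1}$ and $X_v=0$ for $v>v^*$.

**Lemma 1.** *The algorithm produces an $\varepsilon$-good rounding.*

**Proof.** Let $Y^\circ$ denote the values before Step 5. Say that a lot is *in transit* if it belongs to an active span and is not the last lot of that span. For lots not in transit, $|Y_v^\circ|\le2\Lambda$. Along the lots in transit in one span, $Y^\circ$ does not decrease and stays in $[-2\Lambda,8\Lambda]$.

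*Condition (a).* Only Steps 2 and 5 need checking. The last lot of an active span receives at least $5\Lambda-4\Lambda\ge x_v$. In Step 5, lot $v^*$ receives

$$x_{v^*}+z_{v^*}+Y_{v^*-1}\ge x_{v^*}+\delta^2-2\Lambda\ge x_{v^*}.$$

*Condition (b).* Fix $\omega$. Both $L_0(z_v)$ and $\mu(z_v)$ decrease with $v$. Hence $Y_v\ge L_0(z_v)$ for $v<v^*$, and for all $v$ if no cell is active. For $v\ge v^*$ we have $\mathbb EY_v^\circ\ge\mu(z_v)$. Thus, with $z=z_v$,

$$\mathbb EY_v\ge(1-q)\mu(z)-qz=L_0(z)+\varepsilon\delta-q\mu(z)\ge L_0(z),$$

because $q\mu(z)\le2\delta^{12}\le\delta^9=\varepsilon\delta$.

*Condition (c).* Fix $v$, put $z=z_v$, and first condition on a value of $\omega$ for which $v$ is not in transit. If $v$ is treated in Step 1, then

$$Y_v^+\le(\varepsilon z-\varepsilon/2)^+\le\varepsilon z/2.\tag{10}$$

Otherwise $v\ge v^*$, and we have

$$\mathbb E\varphi(Z_v,z)\le(1-q)\big(z+\mathbb E(Y_v^\circ)^+\big),\qquad(1-q)(1+a\varepsilon)\le1+\varepsilon.\tag{11}$$

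If $v$ ends the last active span or is treated in Step 4, then

$$Y_v^\circ\le\varepsilon(az-1+2\delta).\tag{12}$$

Tail lots are always treated in Step 1 or Step 4, so (10)–(12) prove (c) for them.

Now let $z\ge\bar\gamma$, and put $P=az-\delta$ and $P'=1-2\delta$. Since $y_{\bar\gamma}(z)\ge1$, we have $P\ge(1-3\delta)y_{\bar\gamma}(z)^2$. Therefore

$$\mu(z)=\varepsilon(P-P'),\qquad h(z)\le\eta^*:=2\varepsilon\big(\sqrt P+\sqrt{P'}\big)^2 .$$

For $W$ uniform on $(-\eta/2,\eta/2]$, convexity shows that $\mathbb E(\mu(z)+W)^+$ is nondecreasing in $\eta$. At $\eta=\eta^*$ it equals

$$\frac{(\mu(z)+\eta^*/2)^2}{2\eta^*}=\varepsilon P .$$

If $v$ lies in a block, or immediately precedes one, then the width of that block is at most $h(z)$. Hence $\mathbb E(Y_v^\circ)^+\le\varepsilon(az-\delta)$. In the remaining cases with $v\ge v^*$, the same bound follows from (12). By (10) and (11), whenever $v$ is not in transit,

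$$\mathbb E[\varphi(Z_v,z)\mid\omega]\le(1+\varepsilon)z-\varepsilon\delta^2/2 .$$

Lot $v$ is in transit with probability at most $1/R$, and in that event $\varphi(Z_v,z)\le z+8\Lambda$. Since

$$8\Lambda/R\le0.24\,\varepsilon\delta^2\le(1-1/R)\,\varepsilon\delta^2/2,$$

averaging over $\omega$ gives (c).

*Condition (d).* Lot $m-1$ always falls under (10) or (12), with $z=\gamma$. Moreover $a\gamma-1+2\delta\le\gamma$, because $\gamma\le\bar\gamma$. If Step 5 overwrites the result, then $Y_{m-1}<0$. So $Y_{m-1}\le\varepsilon\gamma$ in every outcome. □

**Lemma 2.** *Every outcome has at most $\kappa/\varepsilon+O(\varepsilon^{-7/8})$ positive entries.*

**Proof.** Step 5 adds no delivery, so we may ignore it. Put $J_v=\int_{z_v}^{z_{v-1}}dz/h(z)$ for small and large lots. We add up the bounds for the two rules and for Step 2.

A large lot contributes at most $1\le x_v/\Lambda\le J_v$, wherever it is treated.

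The first tail lot contributes at most 1. The other tail lots exist only if $\bar\gamma=\delta^2$, and their total size is at most $\delta^2$. They contribute at most $2\delta^2/(\delta\varepsilon)=2\delta^{-7}$.

The small lots treated in Step 1 have total size at most $6R\Lambda$. The same is true in Step 4 and in each block. Thus the small lots of Steps 1 and 4 contribute $O(R\Lambda/(\delta\varepsilon))=O(\delta^{-7})$.

There are at most $1+1/(5\Lambda R)=O(\delta^{-2})$ active cells. Each accounts for one delivery at its last lot, and for the additive 1 in the bound for the following block.

It remains to count the small lots in blocks. Let $\eta_1\ge\eta_2\ge\cdots$ be the widths, and put $\eta_0=h(1)$. Throughout block $j$ we have $h\le\eta_{j-1}$. So a small lot of this block contributes at most

$$\frac{x_v'}{\eta_j}\le(1+a\varepsilon)\left[J_v+x_v\Big(\frac1{\eta_j}-\frac1{\eta_{j-1}}\Big)\right].$$

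By telescoping, the terms $x_v(1/\eta_j-1/\eta_{j-1})$ sum to at most $6R\Lambda/\varepsilon=O(\delta^{-6})$.

Including lots $0$ and $m$, the total is at most

$$(1+a\varepsilon)\int_{\bar\gamma}^1\frac{dz}{h(z)}+O(\delta^{-7})=\frac{(1+a\varepsilon)\,\kappa(\bar\gamma)}{(1-3\delta)\,\varepsilon}+O(\delta^{-7})\le\frac\kappa\varepsilon+O(\delta^{-7}).\qquad\square$$

### 3.3 The sharp asymptotic ratio

**Theorem 2.** *Under Assumptions 1 and 2, with general economies of scale costs, as $k\to\infty$,*

$$1+\frac\kappa k-O(k^{-2})\ \le\ \rho_k\ \le\ 1+\frac\kappa k+O(k^{-9/8}).$$

*The lower bound holds already for instances with two positive demands and with linear production costs in all periods but the last.*

**Proof.** For the upper bound take $\varepsilon=\frac\kappa k(1+Dk^{-1/8})$, with $D$ a sufficiently large constant. For large $k$, Lemma 2 gives at most $k$ deliveries. Lemma 1 and Property 2 then give $\rho_k\le1+\varepsilon$.

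For the lower bound fix $\gamma$ with $\kappa(\gamma)=\kappa$. On $[\gamma,1]$ put

$$y=y_\gamma(z),\qquad w=(1+y)^{-2},\qquad r=(1+y)^{-3},\qquad p=r/y .$$

The functions $w,r,p$ are positive, smooth and decreasing. They satisfy

$$\frac{pr}{p+r}=w^2,\qquad r+(1+1/\gamma)zp=w,\qquad\int_\gamma^1w\,dz=2\kappa.\tag{13}$$

Let $\tau=2\kappa^2/k$, and define $c$ by $c\gamma=\tau+\int_\gamma^1zp(z)\,dz$.

*The instance.* Take $n=N+1$ periods. Put $\Delta=(1-\gamma)/N$, $z_v=1-v\Delta$, $p_v=p(z_v)$ and $r_v=r(z_v)$. Let $\theta\equiv1$, $H\equiv0$, $d_1=1$ and $d_n=\nu>0$, with no other demand. For $1\le v\le N$ let

$$C_v(x)=\Big(c+\Delta\sum_{l=v}^Nr_l\Big)x,\qquad B_{1v}(Z)=\Delta(p_v+r_v)\,\varphi(Z,z_v).$$

Let $C_n(x)=c\,\varphi(x,\gamma+\nu)$, and let all other backlogging costs vanish. Both assumptions hold. Below, $o(1)$ refers to $N\to\infty$ and $\nu\to0$ with $k$ fixed, and is uniform over solutions.

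Write $Z_v=Z_{1v}$. Demand $d_n$ must be produced in period $n$, so summation by parts gives

$$V=c\nu+c+c(\gamma-Z_N)^++\Delta\sum_{v=1}^N\big[r_v(1-Z_v)+(p_v+r_v)\varphi(Z_v,z_v)\big].$$

By (13), the solution with $Z_v=z_v$ costs

$$V^\circ=c\nu+c+\Delta\sum_{v=1}^N(r_v+p_vz_v)=2\kappa+\tau/\gamma+o(1).$$

For an arbitrary solution,

$$V-V^\circ=c(\gamma-Z_N)^++\Delta\sum_{v=1}^Ne(z_v,Z_v),\tag{14}$$

where $e(z,0)=-zp(z)$, and $e(z,Z)=p(z)(Z-z)^++r(z)(z-Z)^+$ for $Z>0$.

Consider a solution with at most $k$ deliveries to $d_1$.

*Case 1: $Z_N=0$.* Since $e(z,Z)\ge-zp(z)$, equation (14) gives

$$V-V^\circ\ge c\gamma-\Delta\sum_{v=1}^Np_vz_v=\tau+o(1).$$

*Case 2: $Z_N>0$.* Period $n$ makes one of the deliveries. So $Z_1,\dots,Z_N$ are positive and form at most $k$ constant runs. Assigning the value $Z_v$ to $[z_v,z_{v-1})$ gives a step function on at most $k$ intervals. Let these intervals have lengths $\ell_j$ and right endpoints $\zeta_j$. The function $e(z,Z)$ is Lipschitz in $z$, uniformly for $0<Z\le1$. Hence the last term of (14) differs from the corresponding integral by $o(1)$.

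We estimate this integral as in scalar quantization [10]. On interval $j$ it is at least

$$\min_{0\le s\le\ell_j}\frac{p(\zeta_j)s^2+r(\zeta_j)(\ell_j-s)^2}2=\frac{w(\zeta_j)^2\ell_j^2}2 ,$$

by the monotonicity of $p$ and $r$ and by (13). Thus $V-V^\circ\ge E+o(1)$, where $E=\frac12\sum_jw(\zeta_j)^2\ell_j^2$.

The function $w$ is Lipschitz and bounded away from zero. The Cauchy–Schwarz inequality therefore gives

$$\sqrt{2kE}\ \ge\ \sum_jw(\zeta_j)\ell_j\ \ge\ 2\kappa-O\Big(\sum_j\ell_j^2\Big)\ \ge\ 2\kappa-O(E).$$

Either $E\ge\tau$, or $E=O(1/k)$ and this inequality yields $E\ge\tau-O(k^{-2})$.

In both cases $V-V^\circ\ge\tau-O(k^{-2})+o(1)$. Since $V^*\le V^\circ$, letting $N\to\infty$ and $\nu\to0$ gives

$$\rho_k\ge1+\frac{\tau-O(k^{-2})}{2\kappa+\tau/\gamma}=1+\frac\kappa k-O(k^{-2}).\qquad\square$$

**Remark.** The convergence of $\rho_k$ to 1 depends on Assumption 2. Take $\theta\equiv1$, $H\equiv0$, $C_i=\varphi(\cdot,1/n)$, $d_1=1$ and $B_{1l}=0$. For $t\ge2$ take $d_t=\nu$ and $B_{tl}(Z)=2Z/\nu$. Splitting $d_1$ evenly costs at most $1+n\nu$. A solution of cost less than 2 produces in every period $t\ge2$, so $V_k\ge1+(n-1-k)/n$. Thus, without Assumption 2, no fixed $k$ gives a ratio below 2.

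## References

[1] Wagner, H. M. and T. M. Whitin. Dynamic version of the economic lot size model. *Management Science*, 5(1), 89–96, 1958.

[2] Chan, L. M. A., A. Muriel, Z.-J. Shen and D. Simchi-Levi. On the effectiveness of zero-inventory-ordering policies for the economic lot-sizing model with a class of piecewise linear cost structures. *Operations Research*, 50(6), 1058–1067, 2002.

[3] Hsu, V. N. Dynamic economic lot size model with perishable inventory. *Management Science*, 46(8), 1159–1169, 2000.

[4] Hsu, V. N. An economic lot size model for perishable products with age-dependent inventory and backorder costs. *IIE Transactions*, 35, 775–780, 2003.

[5] Chu, L. Y., V. N. Hsu and Z.-J. Shen. An economic lot-sizing problem with perishable inventory and economies of scale costs: approximation solutions and worst case analysis. *Naval Research Logistics*, 52, 536–548, 2005.

[6] Bai, Q., J. Xu and Y. Zhang. An approximation solution to the ELS model for perishable inventory with backlogging. *The 7th International Symposium on Operations Research and Its Applications (ISORA'08)*, Lijiang, China, 2008.

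[7] Phouratsamay, S.-L., S. Kedad-Sidhoum and F. Pascual. Two-level lot-sizing with inventory bounds. arXiv:1604.02278, 2016.

[8] Baier, G., E. Köhler and M. Skutella. The k-splittable flow problem. *Algorithmica*, 42, 231–248, 2005.

[9] Madow, W. G. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 20, 333–354, 1949.

[10] Gray, R. M. and D. L. Neuhoff. Quantization. *IEEE Transactions on Information Theory*, 44(6), 2325–2383, 1998.
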